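# Editing Versus Replaying: Sharp Thresholds for Counterfactual World Models in Factored Worlds

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual world models usually recover the noise behind an observed transition and replay it, which amounts to choosing a structural causal model (SCM). We determine how much luck the best choice can cancel, in the worst case over factored worlds. In these worlds, $d$ cells are redrawn independently from predicted distributions. The causal mechanism sees these distributions but not the history behind them, and branches share all actions after the first.

Let $\alpha$ bound the factor by which one round multiplies differences under optimal transport. Replaying noise can be guaranteed to make differences vanish only up to a threshold on $\alpha$. The threshold is $1/2$ for categorical cells with unrestricted alphabets and for multivariate Gaussian cells, where Gumbel-max and diffusion inversion attain it. For a finite family of categorical distributions, it is given by a one-cell linear program. **For mixtures of two Gaussians in the plane, it is zero.**

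Above the threshold, there are worlds where no SCM improves asymptotically on the gradient variance of independent rollouts, for horizons up to exponential in $d$. This holds even if its noise is dependent across cells and time. Editing observations by optimal transport works for every $\alpha<1$, needs only transition probabilities, and gives horizon-independent variance for Lipschitz rewards.

## 1 Introduction

Drop a ball on a straight ridge, and it rolls to either side with equal probability. Had the ridge been turned slightly, the natural guess is that the ball would have rolled to the same side. Now try to obtain this answer from a random seed that assigns a side to every orientation. After half a turn the ridge is back where it started, but its sides have been exchanged. Every seed must therefore jump somewhere. Editing the observed outcome causes no such jump.

This distinction matters for learning from counterfactuals. Kim et al. (2026) reduce the variance of policy gradients by replaying the noise of an observed trajectory under other actions. They obtain the noise from a simulator or by inverting a diffusion world model. They prove that every consistent SCM gives an unbiased gradient and note that the variance depends on the choice. This leaves open how good the best choice is. One could hope that a mechanism coordinating all coordinates and time steps would make the jumps harmless.

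In this paper, we show that such coordination does not move the worst-case threshold in any of the families we study. Our main contributions are:

- We prove a lower bound against all SCMs in factored worlds (Theorem 1). It matches simple cell-by-cell mechanisms and gives the thresholds in Table 1.
- We show that editing has threshold one in these families (Propositions 1 and 3).
- We show that, between the two thresholds, the gradient variance can be linear in the horizon for every SCM over exponentially long horizons, while it stays bounded for editing (Proposition 4).

**Table 1.** Worst-case thresholds on $\alpha$ in the setting of Section 2.

| Distribution of a cell | Best SCM | Attained by | Editing |
|---|---|---|---|
| Finite categorical family $\mathcal P$, at least two members | $1/D(\mathcal P)$ | one-cell linear program | $1$ |
| Categorical, unrestricted alphabet | $1/2$ | Gumbel-max | $1$ |
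| Gaussian, dimension at least two | $1/2$ | diffusion inversion | $1$ |
| Two-component Gaussian mixture in the plane | $0$ | none | $1$ |

## 2 Background

**Setup.** A state ${\bf x}=(x_1,\dots,x_d)$ consists of $d$ cells. For cells in a finite alphabet, $\Delta$ denotes Hamming distance. For cells in $\mathbb R^k$, it denotes squared Euclidean distance. A *head* is a distribution for one cell, taken from a family $\mathcal P$. We write $\mathsf W(p,q)$ for the minimum of $\mathbb E\Delta$ over couplings of two heads. This is total variation in the finite case and squared $2$-Wasserstein distance in the Euclidean case.

In a *factored world*, a first action $b\sim\pi_\theta$ from a finite set determines ${\bf x}_0$. Each round $t=0,\dots,T-1$ then has two steps:

$${\bf y}_t=\Phi({\bf x}_t,a_t)\in\mathcal P^d,\qquad {\bf x}_{t+1}\sim y_{t,1}\otimes\dots\otimes y_{t,d}. \tag{1}$$

Thus an action leads to an *afterstate* ${\bf y}_t$, from which the environment redraws the cells. The later actions $a_t$ are i.i.d. and independent of $b$. A feedback policy fits this form by taking $a_t$ to be its action noise. The return is $G=\sum_{t<T}r({\bf x}_t,a_t)$.

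The *influence* of the world is the least $\alpha$ such that

$$\mathbb E_a\sum_{j=1}^d\mathsf W\big(\Phi_j({\bf x},a),\Phi_j({\bf x}',a)\big)\le\alpha\,\Delta({\bf x},{\bf x}')\qquad\text{for all }{\bf x},{\bf x}'. \tag{2}$$

This is a contraction coefficient in the sense of Dobrushin (1970). It does not depend on any choice of noise representation.

**Structural causal models.** An SCM consists of noise ${\bf u}$, independent of the actions, and mechanisms

$${\bf x}_{t+1}=f_t({\bf y}_t,{\bf u}) \tag{3}$$

that produce the correct trajectory law for each first action. A mechanism may treat all cells jointly and may reuse noise across time. It may be tuned to $\Phi$, the reward and the action distribution.

Given a factual trajectory, a *branch* draws noise from its posterior and replays it with a new first action and the same later actions. Posterior noise has the same joint law with the factual as the true noise. Hence the factual and one branch are distributed as two trajectories sharing ${\bf u}$.

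**Policy gradients.** A group contains a factual trajectory, numbered $1$, and $m-1\ge1$ branches, with i.i.d. first actions $b^{(j)}$. Write ${\bf z}^{(j)}=\nabla_\theta\log\pi_\theta(b^{(j)})$, and let $\bar{\bf z}$ be their mean. The leave-one-out estimator is

$$\widehat{\bf g}=\frac1{m-1}\sum_{j=1}^mG^{(j)}\big({\bf z}^{(j)}-\bar{\bf z}\big). \tag{4}$$

With independent trajectories, this is RLOO (Kool et al., 2019). With SCM branches, and conditional on the later actions, it is one group of REINFORCE Look Back (RLB; Kim et al., 2026) for the policy that continues with those actions.

## 3 Methods

We first describe editing, then find the limits of replaying noise, and finally compare gradient variances. Throughout, $\Delta_t$ is the distance at round $t$ between the factual and one branch, given their first actions. The proofs are collected in Appendix A.

### 3.1 Editing models

An *editing model* is a kernel that takes a factual transition $(\hat{\bf y},\hat{\bf x})$ and the branch's afterstate ${\bf y}$, and returns the branch's next state. We only require that its output has law $\bigotimes_jy_j$ when $\hat{\bf x}\sim\bigotimes_j\hat y_j$.

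The *transport editor* treats each cell separately. It samples from an optimal coupling of $\hat y_j$ and $y_j$, conditional on $\hat x_j$. For categorical heads, it keeps the observed symbol $v$ with probability $\min\{1,y_j(v)/\hat y_j(v)\}$. Otherwise it samples from the normalized positive part of $y_j-\hat y_j$. An ordinary world model supplies everything it needs.

> **Proposition 1.** Under every editing model, a branch has the correct trajectory law given all first actions. In a world of influence at most $\alpha$, the transport editor satisfies $\mathbb E\Delta_t\le\alpha^t\Delta_0$.

See Appendix A.2 for the proof.

### 3.2 The limits of replaying noise

A one-cell mechanism $F$, with $F(p,u)\sim p$, has *price* at most $D$ if

$$\mathbb E\,\Delta\big(F(p,u),F(q,u)\big)\le D\,\mathsf W(p,q)\qquad\text{for all }p,q\in\mathcal P.$$

For a finite family on a finite alphabet, let $D(\mathcal P)$ be the least price. It is the value of a linear program over distributions on maps from $\mathcal P$ to the alphabet.

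> **Proposition 2.** In a world of influence at most $\alpha$, apply a mechanism of price at most $D$ with independent noise in each cell and round. Then $\mathbb E\Delta_t\le(D\alpha)^t\Delta_0$. One can take $D=2$ for Gumbel-max on categorical heads, and $D=2$ for exact diffusion inversion on nondegenerate Gaussian heads.

The proof, in Appendix A.2, combines known one-step inequalities. Our main result is the converse.

Consider a sequence of worlds indexed by $d$, each with two first actions. We say that it *defeats* a class of models if there are $\gamma,c>0$ with the following property. For all large $d$, all $T$ and every model in the class, a factual and a branch with different first actions satisfy

$$\mathbb P\big(\Delta_t<\gamma d\text{ for some }t\le T\big)\le Te^{-cd}. \tag{5}$$

> **Theorem 1.** In each of the following cases, there is a sequence of factored worlds with heads in $\mathcal P$ and influence at most $\alpha$ that defeats all SCMs of the form (3).
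>
> (i) $\mathcal P$ is any finite family of at least two distributions on a finite alphabet, and $\alpha>1/D(\mathcal P)$.
>
> (ii) $\mathcal P$ is the family of nondegenerate Gaussians on $\mathbb R^k$ with $k\ge2$, and $\alpha>1/2$.
>
> (iii) $\mathcal P$ is the family of equal mixtures of two nondegenerate isotropic Gaussians on $\mathbb R^2$, and $\alpha>0$.

The proof occupies Appendices A.3–A.5. Once the noise is fixed, the two trajectories are like two players who cannot communicate: each must choose its next state from its own afterstate. The $d$ cells are then $d$ copies of a two-player game. Parallel repetition shows that beating the best one-cell strategy by a fixed margin has exponentially small probability. An editor escapes this argument because it sees both afterstates.

> **Corollary 1.** For categorical heads on $k\ge2$ symbols, the conclusion of Theorem 1 holds whenever $\alpha>k/(2k-2)$.

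This is proved in Appendix A.4. As $k$ grows, no learned mechanism can raise the threshold $1/2$ of Gumbel-max. Likewise, diffusion inversion has the best possible threshold for multivariate Gaussian heads. With two modes per cell, no amount of contraction guarantees that any SCM succeeds.

Editing has a sharp threshold too.

> **Proposition 3.** For each family in Theorem 1 and each $\alpha>1$, there is a sequence of factored worlds of influence at most $\alpha$ that defeats all editing models.

See Appendix A.6 for the proof.

### 3.3 Consequences for REINFORCE Look Back

Call a reward *Lipschitz* if $\mathbb E_a(r({\bf x},a)-r({\bf x}',a))^2\le2\Delta({\bf x},{\bf x}')$. Let $\Delta_{\max}$ be the largest distance between initial states.

> **Proposition 4.** The estimator (4) is unbiased for every SCM and every editing model.
>
> (a) Suppose that the reward is Lipschitz and that $\mathbb E\Delta_t\le\rho^t\Delta_0$ for some $\rho<1$ and all first actions. Then, for every horizon,
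> $$\mathbb E\|\widehat{\bf g}\|^2\le\frac{2\Delta_{\max}}{(1-\sqrt\rho)^2}\,\mathbb E\|{\bf z}\|^2.$$
>
> (b) The worlds of Theorem 1 have $\Delta_{\max}\le4d$. They admit a Lipschitz reward and a policy for which RLOO has variance $T/(m-1)$ and every SCM has
> $$\operatorname{Var}(\widehat g)\ge\Big(1-m\big(Te^{-cd}+e^{-\gamma d/2}\big)\Big)\frac T{m-1}.$$

The proof is in Appendix A.7. Fix $m$, and take $\alpha$ strictly between the two thresholds in a row of Table 1. For $T\le e^{cd/2}$, every SCM retains a $1-o(1)$ fraction of the variance of RLOO. The transport editor has variance $O(d)$ at every horizon.

## 4 Related Work

**Choosing a causal mechanism.** Replaying noise underlies common random numbers (Glasserman & Yao, 1992), counterfactual policy search (Buesing et al., 2019), Gumbel-max SCMs (Oberst & Sontag, 2019) and diffusion counterfactuals (Sanchez & Tsaftaris, 2022). The closest work is Lorberbom et al. (2021). They learn mechanisms that take a predicted distribution as input and minimize variance, and they show that none is maximal for every pair. Theorem 1 gives the long-horizon limit of this approach, allowing joint mechanisms and dependent noise.

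**One-step couplings.** The categorical factor two and its sharpness are known (Kleinberg & Tardos, 2002; Angel & Spinka, 2019), and Corollary 1 uses their extremal family. Li & Anantharam (2019) study the corresponding ratio for general costs. Rotating two-point distributions are a known example of instability of transport maps (Mérigot et al., 2020). One-step bounds on expected cost leave room for trajectories to merge with substantial probability and then stay together. The bound (5) rules this out.

**Damage spreading.** Propositions 1 and 2 are standard contraction arguments. The dependence of damage spreading on the update rule is studied by Hinrichsen et al. (1997) and Bernard et al. (2010). Ding et al. (2025) prove limits for couplings based on bounding chains. Our worlds adapt the annealed random networks of Derrida & Pomeau (1986). We control all update rules at once through parallel repetition (Raz, 1998; Holenstein, 2009; Rao, 2011).

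**Transport-based counterfactuals.** De Lara et al. (2024) propose couplings as substitutes for structural counterfactuals. That correct marginals suffice for unbiased comparisons is standard; see Hu et al. (2026) for a recent use. We identify a range in which replacing SCMs by editors is necessary.

## 5 Conclusion

In factored worlds with categorical or Gaussian heads, the standard mechanisms already attain the best worst-case threshold available to an SCM. This threshold can be half that of editing, and for bimodal heads it is zero. Our hard worlds use fresh random actions to rewire the dynamics in every round. Whether the same thresholds hold for a fixed sparse interaction graph remains open, as does the size of the gap in learned world models.

## A Theoretical results

### A.1 Assumptions

All spaces are standard Borel and all maps are measurable. Heads and returns have finite second moments. Models reproduce the transition probabilities exactly, and the thresholds are worst cases over worlds.

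The mechanism (3) sees the afterstate but not the state and action that produced it. This covers every SCM of the two-step MDP (1).

If the two steps are fused into one transition, (3) covers every mechanism that depends on the history only through the predicted distribution. These include Gumbel-max, the implicit couplings of Lorberbom et al. (2021), and inversion of an exact diffusion model with any context length. It does not cover fused mechanisms that use $({\bf x}_t,a_t)$ directly. In our examples, such a mechanism can attain the rate $\alpha$.

### A.2 Proofs of Propositions 1 and 2

Consider an editing model. Given the past of the group and the current action, the factual's next state has law $\bigotimes_j\hat y_j$. The branch's next state therefore has law $\bigotimes_jy_j$, which proves that its trajectory law is correct.

For the transport editor, the conditional mean of $\Delta_{t+1}$ is $\sum_j\mathsf W(\hat y_j,y_j)$. By (2), $\mathbb E\Delta_{t+1}\le\alpha\mathbb E\Delta_t$. For a mechanism of price at most $D$, the same calculation gives the factor $D\alpha$.

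Gumbel-max samples from $p$ and $q$ differ with probability at most $2\mathsf W(p,q)/(1+\mathsf W(p,q))$ (Angel & Spinka, 2019). Its price is thus at most two.

For $\mathsf N(\mu,S)$, the variance-preserving diffusion has mean $\mu_s=e^{-s}\mu$ and covariance $S_s=e^{-2s}S+(1-e^{-2s})I$. Its probability flow $\dot x=-x+S_s^{-1}(x-\mu_s)$ is solved by $x_s=\mu_s+S_s^{1/2}u$. Diffusion inversion therefore replays the mechanism $\mu+S^{1/2}u$, as observed by Khrulkov et al. (2023). On a product of heads, it acts cell by cell.

Its one-cell cost is $\|\mu-\mu'\|^2+\|S^{1/2}-S'^{1/2}\|_F^2$. The optimal cost is

$$\mathsf W=\|\mu-\mu'\|^2+\min_{U\text{ orthogonal}}\|S^{1/2}-US'^{1/2}\|_F^2$$

(Bhatia et al., 2019). Araki & Yamagami (1981) prove $\||A|-|B|\|_F^2\le2\|A-B\|_F^2$, where $|A|=(A^\top A)^{1/2}$. Taking $A=S^{1/2}$ and $B=US'^{1/2}$ bounds the price by two. ∎

### A.3 A repetition lemma

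We need the concentration bound of Rao (2011) for real losses and general question spaces. We give a proof, following Rao and Holenstein (2009).

> **Lemma 1.** Let $(Y_j,Y'_j)$, $j\le d$, be i.i.d. with law $Q$. Let $\mathcal A$ be finite, and let $\ell(y,y',v,v')\in[-B,B]$ for $v,v'\in\mathcal A$. Suppose that
> $$\mathbb E\,\ell\big(Y_1,Y_1',g(Y_1),g'(Y_1')\big)\ge\ell_0$$
> for all $\mathcal A$-valued maps $g,g'$. For each $\varepsilon>0$ there is $c>0$, depending only on $\varepsilon$, $B$ and $|\mathcal A|$, such that all $\mathcal A^d$-valued maps $A=A({\bf Y})$ and $A'=A'({\bf Y}')$ satisfy
> $$\mathbb P\Big(\frac1d\sum_j\ell(Y_j,Y'_j,A_j,A'_j)\le\ell_0-\varepsilon\Big)\le e^{-cd}.$$

*Proof.* Replace the loss by the payoff $V=3/2-\ell/(2B)\in[1,2]$. Put $\omega=3/2-\ell_0/(2B)$ and $\delta=\varepsilon/(2B)$. Every one-coordinate strategy has mean payoff at most $\omega$, also with shared or private randomness, since we may fix that randomness. Let $V_j$ be the payoff in coordinate $j$, and $\bar V$ the average. We must bound $\mathbb P(\bar V\ge\omega+\delta)$, and may assume $\omega+\delta\le2$.

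*Tilting.* Fix indices $j_1,\dots,j_n$, with repetitions allowed, and let $C$ be their set. Let $\tilde P$ have density proportional to $\prod_iV_{j_i}$ with respect to the original law $P$. The density is at most $2^n$, so $\mathsf{KL}(\tilde P\|P)\le n\log2$.

For each $j\notin C$, an independent fair coin selects one of $Y_j,Y'_j$. Let $\Omega_j$ record the coin and the selected question. Put

$$E=\big(Y_C,Y'_C,(\Omega_j)_{j\notin C}\big),\qquad M=(A_C,A'_C),\qquad L=\log2+2\log|\mathcal A|.$$

Let $R_j$ be $(E,M)$ with $\Omega_j$ removed. The chain rule and the entropy bound $H(M)\le2n\log|\mathcal A|$ give

$$\tilde{\mathbb E}\,\mathsf{KL}\big(\tilde P_{{\bf Y},{\bf Y}'\mid E,M}\,\big\|\,P_{{\bf Y},{\bf Y}'\mid E}\big)\le nL.$$

The second measure is a product over coordinates, so the divergences of the coordinate marginals sum to at most $nL$. Under $\tilde P$, the coins remain fair and independent of the questions. The term for $j\notin C$ is therefore $(k_j+k'_j)/2$, where

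$$k_j=\tilde{\mathbb E}\,\mathsf{KL}\big(\tilde P_{Y'_j\mid Y_j,R_j}\,\big\|\,Q_{Y'\mid Y=Y_j}\big)$$

and $k'_j$ exchanges the two players. Similarly, the quantities $k''_j=\mathsf{KL}(\tilde P_{Y_j,Y'_j}\|Q)$ sum to at most $n\log2$. Setting $e_j^2=(k_j+k'_j+k''_j)/2$ gives $\sum_je_j^2\le2nL$.

By the chain rule and Pinsker's inequality, both laws

$$Q(dy,dy')\,\tilde P(dR_j\mid Y_j=y)\qquad\text{and}\qquad Q(dy,dy')\,\tilde P(dR_j\mid Y'_j=y') \tag{6}$$

are within $e_j$ in total variation of $\tilde P_{Y_j,Y'_j,R_j}$.

*A one-coordinate strategy.* Given $(y,y')\sim Q$, the players sample $R_j$ from their respective conditional laws in (6). These laws have a common dominating measure: the $P$-law of $E$ without $\Omega_j$, times counting measure on the values of $M$.

Using a shared Poisson process, each player takes the first point under the graph of their density. The two samples differ with probability at most twice the total variation distance between the densities. By (6), this is at most $4e_j$ on average. The questions and the two samples are thus within $5e_j$ of the $\tilde P$-law of $(Y_j,Y'_j,R_j,R_j)$.

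Under $P$, condition on $Y_j,Y'_j$ and on $E$ without $\Omega_j$. Then ${\bf Y}$ and ${\bf Y}'$ are independent, and neither law depends on the other player's $j$-th question. Conditioning on $M$ preserves these properties, because it restricts ${\bf Y}$ and ${\bf Y}'$ separately. Tilting changes nothing further, since its density is a function of $R_j$.

Each player can therefore sample their full question vector privately and output its $j$-th answer. This is a one-coordinate strategy, so $\tilde{\mathbb E}V_j\le\omega+5e_j$.

*Moments.* For $j\in C$, use $V_j\le\omega+1$. It follows that

$$\tilde{\mathbb E}\bar V\le\omega+n/d+5\sqrt{2nL/d}\le\omega+\delta/2$$

whenever $n\le\nu d$, for some $\nu=\nu(\delta,L)>0$. Multiplying by $\mathbb E\prod_iV_{j_i}$ and averaging over the indices gives $\mathbb E\bar V^{n+1}\le(\omega+\delta/2)\mathbb E\bar V^n$. Markov's inequality at the moment $\lceil\nu d\rceil$ yields

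$$\mathbb P(\bar V\ge\omega+\delta)\le(1-\delta/4)^{\nu d}.\qquad∎$$

### A.4 Proof of Theorem 1(i) and Corollary 1

In all three cases of the theorem, we choose initial states with $d\le\Delta_0\le4d$ and take $\gamma\le1$. By a union bound, it suffices to prove

$$\mathbb P(\Delta_t\ge\gamma d,\ \Delta_{t+1}<\gamma d)\le e^{-\Omega(d)}, \tag{7}$$

uniformly in $t$ and the SCM.

Let $H_t=({\bf u},a_0,\dots,a_{t-1})$. Given $H_t$, the two current states and the map $f_t(\cdot,{\bf u})$ are fixed, while $a_t$ has its original law. This is why dependent noise causes no difficulty.

**A hard distribution of head pairs.** Apply the minimax theorem to the definition of $D=D(\mathcal P)$, and divide the optimal weight of each pair by its $\mathsf W$. After normalizing, we obtain a symmetric distribution $Q$ on pairs of distinct heads such that every one-cell mechanism satisfies

$$\mathbb P_{(p,q)\sim Q,\,u}\big(F(p,u)\ne F(q,u)\big)\ge D\tau,\qquad\tau=\mathbb E_Q\mathsf W(p,q).$$

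Let $Q_1$ be its marginal, and discard heads outside the support of $Q_1$.

Minimizing the left side is a linear program over random maps, with constraints $F(p,u)\sim p$. Its dual gives numbers $\chi(p,v)$ such that, for every deterministic map $g$,

$$\mathbb P_Q(g(p)\ne g(q))\ge\sum_p\chi(p,g(p)),\qquad\sum_p\mathbb E_{v\sim p}\chi(p,v)\ge D\tau.$$

Define $\psi(p,v)=\big(\mathbb E_{v'\sim p}\chi(p,v')-\chi(p,v)\big)/Q_1(p)$. Then $\psi(p,\cdot)$ has mean zero under $p$, and

$$\mathbb P_Q(g(p)\ne g(q))+\mathbb E_{Q_1}\psi(p,g(p))\ge D\tau. \tag{8}$$

**The world.** Let the two initial states differ in every cell. Put $\lambda=2\alpha/\tau$ and take $d\ge\lambda$. Independently for each output cell $j$, an action specifies three independent objects:

- a pair $(p^0,p^1)\sim Q$;
- a set $I$ containing each input cell independently with probability $\lambda/d$;
- independent uniformly random maps $h_1,\dots,h_d$ from the alphabet to $\{0,1\}$.

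Set $\Phi_j({\bf x},a)=p^e$, where $e=\sum_{i\in I}h_i(x_i)\bmod2$.

For states at distance $w$, the two parities differ with probability

$$\kappa=\tfrac12\big(1-(1-\lambda/d)^w\big)\le\min\Big\{\frac12,\frac{\lambda w}{2d}\Big\}.$$

The $d$ pairs of heads are i.i.d. By symmetry of $Q$, a pair has law $Q$ with probability $\kappa$, and otherwise equals $(p,p)$ with $p\sim Q_1$. The left side of (2) is $d\kappa\tau\le\alpha w$, so the influence is at most $\alpha$.

If $w\ge\gamma d$, then $\kappa\ge\kappa_0=(1-e^{-\lambda\gamma})/2$. As $\gamma\to0$, we have $\kappa_0D\tau/\gamma\to\alpha D>1$. Choose $\gamma,\varepsilon>0$ with $\kappa_0D\tau\ge\gamma+2\varepsilon$.

**The game.** Use the loss $\ell(p,q,v,v')={\bf 1}\{v\ne v'\}+\kappa\psi(p,v)$. For deterministic strategies $g,g'$, put $s=\mathbb P_{Q_1}(g(p)\ne g'(p))$. By the triangle inequality and $\kappa\le1/2$, their answers differ with probability at least

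$$(1-\kappa)s+\kappa\big(\mathbb P_Q(g(p)\ne g(q))-s\big)\ge\kappa\,\mathbb P_Q(g(p)\ne g(q)).$$

By (8), their mean loss is at least $\kappa D\tau$.

Apply Lemma 1 given $H_t$, with both players using $f_t(\cdot,{\bf u})$. On $\{\Delta_t\ge\gamma d\}$, except with probability $e^{-\Omega(d)}$,

$$\frac{\Delta_{t+1}}d+\frac\kappa d\sum_j\psi(y_{t,j},x_{t+1,j})>\gamma+\varepsilon,$$

where the sum is taken along the factual. The factual follows (1). Given ${\bf y}_t$ alone, the summands are therefore independent, bounded and centered. By Hoeffding's inequality, their average exceeds $\varepsilon$ with unconditional probability $e^{-\Omega(d)}$. This proves (7). ∎

**Proof of Corollary 1.** Take the $k$ heads that are uniform on all but one symbol. Each pair has $\mathsf W=1/(k-1)$. Their outputs cannot all coincide, so at least $k-1$ of the $\binom k2$ pairs disagree. Hence $D\ge2(k-1)/k$, and part (i) applies. ∎

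### A.5 Proof of Theorem 1(ii) and (iii)

We identify $\mathbb R^2$ with $\mathbb C$. For Gaussians with $k>2$, append standard Gaussian coordinates to each head, let $\Phi$ ignore them, and track distance in the first two coordinates.

We first quantify the obstruction from the introduction.

> **Lemma 2.** Let $\varphi$ be uniform on $[0,2\pi)$, and let $\eta\sim\mathsf N(0,s)$ be independent of it. Let $g,g':\mathbb R\to\mathbb C$ be bounded and $\pi$-periodic, with $g(\varphi),g'(\varphi)\in\mathbb Re^{i\varphi}$. Then $\mathcal E(g,g')=\mathbb E|g(\varphi)-g'(\varphi+\eta)|^2$ satisfies
> $$\mathcal E(g,g')\ge(1-e^{-2s})\,\frac{\mathbb E|g|^2+\mathbb E|g'|^2}2.$$
> If $|g|=|g'|=1$, then also $\mathcal E(g,g')\ge\frac1{10}\min\{\sqrt s,\frac1{15}\}$.

*Proof.* Expand $g=\sum_ng_ne^{2in\varphi}$, and likewise $g'$. The cross term in $\mathcal E$ is $-2\sum_ne^{-2n^2s}\operatorname{Re}(g_n\overline{g'_n})$. Its weights $e^{-2n^2s}$ are nonnegative, so

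$$\mathcal E(g,g')\ge\tfrac12\big(\mathcal E(g,g)+\mathcal E(g',g')\big).$$

It thus suffices to treat $g'=g$.

The line constraint says $g=\bar ge^{2i\varphi}$. Hence $g_1=\overline{g_0}$, and so $|g_0|^2\le\mathbb E|g|^2/2$. It follows that

$$\mathcal E(g,g)=2\sum_n(1-e^{-2n^2s})|g_n|^2\ge(1-e^{-2s})\,\mathbb E|g|^2.$$

This also gives the second claim when $\sqrt s\ge1/15$, because $1-e^{-2/225}>1/150$.

Now let $0<\sqrt s\le1/15$. Write $g(\varphi)=\epsilon(\varphi)e^{i\varphi}$, where $\epsilon\in\{\pm1\}$ and $\epsilon(\varphi+\pi)=-\epsilon(\varphi)$. Put $N(\eta)=\mathbb P_\varphi(\epsilon(\varphi)\ne\epsilon(\varphi+\eta))$. A union bound gives $N(n\eta)\le nN(\eta)$.

Take $n=\lceil s^{-1/2}\rceil\le2/\sqrt s$. The function $\epsilon$ has mean zero and $n\eta$ has variance at least one. Its Fourier expansion therefore gives $\mathbb EN(n\eta)\ge(1-e^{-1/2})/2$, and hence $\mathbb EN(\eta)\ge0.09\sqrt s$.

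When the signs differ and $|\eta|\le\pi/2$, the squared distance is at least two. Chebyshev's inequality gives $\mathbb P(|\eta|>\pi/2)\le s/2$. Thus

$$\mathcal E(g,g)\ge2\big(0.09\sqrt s-s/2\big)\ge\sqrt s/10.\qquad∎$$

**The world.** For $\varphi\in\mathbb R/\pi\mathbb Z$, let $p_\varphi$ be the law of

$$Ze^{i\varphi}+\sigma\xi,$$

where $\xi$ is an independent standard planar Gaussian and $\sigma>0$ is chosen below. In case (ii), $Z$ is a standard real Gaussian. In case (iii), it is a uniform sign. The head determines $\varphi$ exactly modulo $\pi$. Sharing $Z$ and $\xi$ shows that $\mathsf W(p_\varphi,p_{\varphi+\eta})\le\eta^2$.

The initial states are $\pm(1,\dots,1)$. An action specifies independent vectors ${\bf w}_j\sim\mathsf N(0,\frac\alpha dI_{2d})$ and uniform angles $\beta_j$. Set

$$\Phi_j({\bf x},a)=p_{\langle{\bf w}_j,{\bf x}\rangle+\beta_j}.$$

For states at distance $\Delta$, the angle pairs are i.i.d. They have the law of $(\varphi,\varphi+\eta)$ in Lemma 2, taken modulo $\pi$, with $s=\alpha\Delta/d$. The left side of (2) is at most $ds=\alpha\Delta$.

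**Constants.** Put $h(s)=1-e^{-2s}$ in case (ii), and $h(s)=\frac1{10}\min\{\sqrt s,\frac1{15}\}$ in case (iii). Under the respective assumptions on $\alpha$, there is a small $\gamma>0$ with $h_0:=h(\alpha\gamma)>\gamma$. Choose $\varepsilon>0$ such that

$$\sqrt{h_0-4\varepsilon}-2\varepsilon\ge\sqrt\gamma.$$

Let $\Pi_\varphi$ be a nearest-point map onto $\mathbb Re^{i\varphi}$ in case (ii), and onto $\{\pm e^{i\varphi}\}$ in case (iii). Break ties by a rule that depends on the angle only modulo $\pi$. Let $[x]$ be the nearest point to $x$ in a finite set $\mathcal A\subset\mathbb C$, and write $\tilde x=\Pi_\varphi([x])$.

For $x=Ze^{i\varphi}+\sigma\xi$, we have $|\tilde x-x|\le\sigma|\xi|+2|[x]-x|$. Choose $\sigma$ small, and then $\mathcal A$ fine and large, so that $\mathbb E|\tilde x-x|^2\le\varepsilon^2/2$ for uniform $\varphi$. Since $\mathbb E|x|^2\ge1$, this gives $\mathbb E|\tilde x|^2\ge1-2\varepsilon$. None of these choices depends on $d$.

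Along either trajectory by itself, the pairs $(\varphi_j,x_{t+1,j})$ are i.i.d. with this law. The squared quantities above have exponential tails. By Bernstein's inequality, except with unconditional probability $e^{-\Omega(d)}$, both next states satisfy

$$\|\tilde{\bf x}-{\bf x}\|^2\le\varepsilon^2d,\qquad\|\tilde{\bf x}\|^2\ge(1-3\varepsilon)d. \tag{9}$$

**The game.** For answers $v,v'\in\mathcal A$, use the bounded loss

$$\ell(\varphi,\varphi',v,v')=|\Pi_\varphi v-\Pi_{\varphi'}v'|^2-\frac{h_0}2\big(|\Pi_\varphi v|^2+|\Pi_{\varphi'}v'|^2\big).$$

If $\Delta_t\ge\gamma d$, then $h(s)\ge h_0$. By Lemma 2, every one-coordinate strategy has nonnegative mean loss.

Apply Lemma 1 given $H_t$ to the rounded outputs of $f_t(\cdot,{\bf u})$. Together with (9) and $h_0\le1$, it shows that, except with probability $e^{-\Omega(d)}$, the two next states satisfy

$$\|\tilde{\bf x}-\tilde{\bf x}'\|^2\ge\big(h_0(1-3\varepsilon)-\varepsilon\big)d\ge(h_0-4\varepsilon)d.$$

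The triangle inequality and (9) give

$$\sqrt{\Delta_{t+1}}\ge\big(\sqrt{h_0-4\varepsilon}-2\varepsilon\big)\sqrt d\ge\sqrt{\gamma d}.$$

This proves (7). ∎

### A.6 Proof of Proposition 3

We use the same constructions with $\alpha>1$ and new constants, and prove (7). Condition on the past of both trajectories. Under an editing model, each next state has its correct product law given both afterstates. Each of the four sums below therefore has i.i.d. terms, however the two next states ${\bf x},{\bf x}'$ are coupled.

In the finite case, choose sets $S_j$, depending only on $(y_j,y'_j)$, with $y_j(S_j)-y'_j(S_j)=\mathsf W(y_j,y'_j)$. Then

$$\Delta_{t+1}\ge\sum_j{\bf 1}\{x_j\in S_j\}-\sum_j{\bf 1}\{x'_j\in S_j\}.$$

The means differ by $d\kappa\tau$. Since $\alpha>1$, a small $\gamma$ has $\kappa_0\tau>\gamma$. Hoeffding's inequality gives (7).

In the continuous cases, let $n_j$ be a unit normal to the line of the head $y'_j$. Then

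$$\sqrt{\Delta_{t+1}}\ge\Big(\sum_j\langle x_j,n_j\rangle^2\Big)^{1/2}-\Big(\sum_j\langle x'_j,n_j\rangle^2\Big)^{1/2}.$$

The means per cell are $(1-e^{-2s})/2+\sigma^2$ and $\sigma^2$. Choose $\gamma$ with $(1-e^{-2\alpha\gamma})/2>\gamma$, and then choose $\sigma$ small. The summands have exponential tails uniformly in $s$, so Bernstein's inequality gives (7). ∎

### A.7 Proof of Proposition 4

Given all first actions, each trajectory has its correct law. Hence the conditional mean of $G^{(j)}$ is the value $q(b^{(j)})$ of its own first action. The scores are independent and centered, so (4) has mean $\mathbb E[q(b){\bf z}]$, which is the policy gradient.

**Part (a).** By Minkowski's inequality, given the first actions,

$$\big(\mathbb E(G^{(j)}-G^{(1)})^2\big)^{1/2}\le\sum_t\sqrt{2\rho^t\Delta_{\max}}\le\frac{\sqrt{2\Delta_{\max}}}{1-\sqrt\rho}.$$

Subtracting $G^{(1)}$ from every return leaves (4) unchanged. Convexity then gives

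$$\|\widehat{\bf g}\|^2\le\frac1{m-1}\sum_{j\ge2}\big(G^{(j)}-G^{(1)}\big)^2\|{\bf z}^{(j)}-\bar{\bf z}\|^2.$$

The claim follows from $\mathbb E\|{\bf z}^{(j)}-\bar{\bf z}\|^2\le\mathbb E\|{\bf z}\|^2$.

**Part (b).** Label the first actions $b=\pm1$, and take $\pi_\theta(b)\propto e^{\theta b}$ at $\theta=0$, so that $z=b$. Add to every later action an independent *probe*, which affects only the reward.

- For finite alphabets, the probe consists of independent uniform sign functions $s_j$, and $r=\prod_js_j(x_j)$.
- For Euclidean cells, it consists of a standard Gaussian vector ${\bf w}$ and a uniform phase $\beta\in[0,2\pi)$, and $r=\sqrt2\cos(\langle{\bf w},{\bf x}\rangle+\beta)$.

The reward has mean zero and variance one at every state. Its covariance $K({\bf x},{\bf x}')$ is ${\bf 1}\{{\bf x}={\bf x}'\}$ in the first case and $e^{-\Delta/2}$ in the second. Both rewards are thus Lipschitz, and $0\le K\le e^{-\Delta/2}$.

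Put $v_j=b^{(j)}-\bar b$. The probes are independent across rounds and independent of all states in the group. Hence $\widehat g$ has mean zero, and

$$\operatorname{Var}(\widehat g)=\frac1{(m-1)^2}\sum_{t<T}\mathbb E\sum_{j,l}v_jv_l\,K\big({\bf x}_t^{(j)},{\bf x}_t^{(l)}\big).$$

Since $\mathbb E\sum_jv_j^2=m-1$, the diagonal terms sum to $T/(m-1)$. For independent trajectories only these terms remain, which gives the variance of RLOO.

Under an SCM, off-diagonal terms with equal first actions are nonnegative. If two first actions differ, one of them is the factual's. That trajectory equals the factual, because posterior noise reproduces it. By (5), the mean of $K$ for such a pair, given the first actions, is at most $Te^{-cd}+e^{-\gamma d/2}$. Finally, $\sum_{j,l}|v_jv_l|\le m\sum_jv_j^2$, which gives the stated bound. ∎
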